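# A Short Analysis of the Inscribed Ellipsoid Algorithm for Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation, with absolute error $\varepsilon<1$, of the fixed point of a Euclidean contraction of the $n$-dimensional unit ball with known factor $q<1$. Huang and Sikorski showed that an inscribed ellipsoid (IE) algorithm solves this problem with $\mathrm O(n^2(\ln\frac1\varepsilon+\ln\frac1{1-q}+\ln n))$ function evaluations. With Khachiyan, they later removed the dimensional deflation from the algorithm and a factor $n$ from the bound. Both analyses rest on a volume reduction theorem of Tarasov, Khachiyan and Èrlikh.

In this paper we obtain that theorem, with a weaker constant, by completing one square and evaluating one determinant. This gives a short, self-contained proof that the IE algorithm without deflation uses at most $12n\ln\frac{4}{\varepsilon(1-q)}+1$ evaluations in exact arithmetic. The same square gives the form of John's theorem needed to bound the arithmetic cost when the ellipsoids are computed by the Khachiyan–Todd method.

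**Key words:** Fixed points, inscribed ellipsoid algorithm, volume reduction.

## 1 Introduction

Ellipsoid methods have been used for fixed point computation since the work of Sikorski, Tsay and Woźniakowski [9]. They are intended for functions that contract so weakly that simple iteration is too slow.

Let $B^n(z,r)$ be the closed ball with center $z$ and radius $r$ in the Euclidean norm $\|\cdot\|$. For a given $0<q<1$, let

$$F_n=\{f:B^n(0,1)\to B^n(0,1)\ :\ \|f(x)-f(y)\|\le q\|x-y\|\ \text{ for all } x,y\}.$$

Each $f\in F_n$ has a unique fixed point $x^*$. Given $0<\varepsilon<1$, we seek an *$\varepsilon$-approximation*, that is, a point $x$ with $\|x-x^*\|\le\varepsilon$. Function values and real arithmetic are exact. Throughout,

$$\delta=\varepsilon(1-q),\qquad L=\ln(4/\delta).$$

Huang and Sikorski [3] proved that an inscribed ellipsoid (IE) algorithm finds an $\varepsilon$-approximation with

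$$\mathrm O\Big(n^2\Big(\ln\frac1\varepsilon+\ln\frac1{1-q}+\ln n\Big)\Big)\tag{1.1}$$

evaluations. Their bound on its arithmetic cost has $(n\ln n)^{5.5}$ in place of $n^2$. The proof combines dimensional deflation, a univariate envelope method, an approximate form of John's theorem [4], and the volume reduction theorem of Tarasov, Khachiyan and Èrlikh [10].

Huang, Khachiyan and Sikorski [2] then dispensed with deflation and reached $\mathrm O(nL)$ evaluations. Their paper is the closest earlier work. We take from it the form of the algorithm and the observation that a small ball around $x^*$ survives all cuts made before the residual is small.

After this observation, the whole difficulty lies in the volume reduction theorem. It says that a cut through the center of a nearly maximal inscribed ellipsoid lowers the maximal inscribed volume by a constant factor. The theorem is proved in [10] and [5]. Zhou [12] recently found the best constant for the maximal ellipsoid by a duality argument.

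Our contribution is a proof of volume reduction in a few lines. The plan of fitting a third ellipsoid between the old and the new one, stretched along the line of centers, comes from the classical arguments [5, 10]. What we add is formula (2.4), which we have not found in the literature. Its verification is the expansion of a square, and the volume estimate follows without optimality conditions, contact points or a division into cases. We obtain the bound

$$12nL+1\tag{1.2}$$

on the number of evaluations, which implies (1.1). Its order is that of [2], and we claim only the simpler proof.

If any constructive algorithm is allowed, (1.1) can also be reached with circumscribed ellipsoids [1, 2]. That route needs the classical lemma on covering half of an ellipsoid, and gives $\mathrm O(n^2L)$ evaluations. We shorten it as well.

Section 2 contains the lemmas, and Section 3 states the algorithm. Section 4.1 proves (1.2), using only Sections 2.1–2.3. Section 4.2 bounds the arithmetic cost. There, as in [3], we quote the running time of a subroutine for computing inscribed ellipsoids. Section 4.3 is an independent supplement on the circumscribed route.

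## 2 Preliminaries

### 2.1 Bounding the fixed point

As in [3], we extend $f$ to $R^n$ by $\bar f(x)=f(x/\max(1,\|x\|))$. One value of $\bar f$ costs one evaluation of $f$. The following facts are standard [2, 9].

**Lemma 2.1** *Let $f\in F_n$, $x\in R^n$ and $g=x-\bar f(x)$. Then*

$$\|x-x^*\|\le\frac{\|g\|}{1-q},\qquad g^T(x-x^*)\ge\frac{\|g\|^2}{2}.\tag{2.1}$$

**Proof.** Put $v=x-x^*$. Projection onto the unit ball does not increase the distance to $x^*$, so $\|v-g\|=\|\bar f(x)-x^*\|\le q\|v\|$. The triangle inequality gives the first claim. Squaring $\|v-g\|\le\|v\|$ gives the second. ∎

### 2.2 Construction of an intermediate ellipsoid

We write $E(X,c)=\{c+Xu:\|u\|\le1\}$, and call this set an ellipsoid when $X$ is nonsingular. Volumes are measured relative to the unit ball, so $\mathrm{Vol}(E(X,c))=|\det X|$. Maximizing over $u$ shows that

$$E(X,c)\subseteq\{z:a^Tz\le1\}\iff \|X^Ta\|\le1-a^Tc.\tag{2.2}$$

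All polytopes below are bounded and have nonempty interior. Let $\mu(P)$ be the largest volume of an ellipsoid contained in the polytope $P$. An ellipsoid $E\subseteq P$ is *$\gamma$-optimal*, for $0<\gamma\le1$, if $\mathrm{Vol}(E)\ge\gamma\mu(P)$.

If $E(X,c)\subseteq[-h,h]^n$, then each row of $X$ has length at most $h$. Hadamard's inequality and the choice $X=hI$ therefore give

$$\mu([-h,h]^n)=h^n.\tag{2.3}$$

The next lemma is the main step of the paper.

**Lemma 2.2** *Suppose that a polytope $P$ contains $B^n(0,1)$ and $E(Y,d)$, where $Y$ is symmetric and positive semidefinite. For $0<t<1/2$, let*

$$M=(1-2t)I+2tY+t^2dd^T.\tag{2.4}$$

*Then $P$ contains the ellipsoid $E(M^{1/2},td)$. In particular, $\det M\le\mu(P)^2$.*

**Proof.** Since $P$ contains the unit ball, each of its constraints can be written as $a^Tz\le1$ with $\|a\|\le1$. The point $d+Ya$ then lies in $E(Y,d)\subseteq P$, so $0\le a^TYa\le1-a^Td$. Hence

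$$a^TMa\le(1-2t)+2t(1-a^Td)+t^2(a^Td)^2=(1-t\,a^Td)^2.$$

Since $M$ is positive definite and $1-t\,a^Td>0$, the claim follows from (2.2). ∎

### 2.3 Volume reduction

**Theorem 2.1** *Let $E$ be a $\gamma$-optimal ellipsoid in a polytope $P$, and let $H$ be a closed half space whose boundary contains the center of $E$. Then*

$$\mu(P\cap H)\le\frac{32}{35}\,\gamma^{-3}\mu(P).$$

**Proof.** Let $E'$ be any ellipsoid in $P\cap H$. Affine changes of coordinates preserve ratios of volumes. We may therefore assume that $E=B^n(0,1)$, so that $\mu(P)\le1/\gamma$. After a rotation, $E'=E(Y,d)$ with $Y=\mathrm{diag}(y_1,\dots,y_n)$ and all $y_j>0$. The origin is not an interior point of $E'$, so

$$\sum_j d_j^2/y_j^2\ge1.$$

Put $p_j=(1+y_j)/2$, and number the coordinates so that $y_j^2/p_j$ is smallest for $j=1$. Then $\sum_jd_j^2/p_j\ge y_1^2/p_1$. Lemma 2.2 with $t=1/4$ has $M=\mathrm{diag}(p_1,\dots,p_n)+dd^T/16$, and gives

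$$\mu(P)^2\ge\det M=\Big(1+\frac1{16}\sum_j\frac{d_j^2}{p_j}\Big)\prod_jp_j\ \ge\ \Big(p_1+\frac{y_1^2}{16}\Big)\prod_{j>1}p_j.$$

By $y_1^2\ge2y_1-1$ and the inequality between the arithmetic and geometric means,

$$p_1+\frac{y_1^2}{16}\ge\frac{7+10y_1}{16}\ge\sqrt{\frac{35}{32}\,y_1},\qquad p_j\ge\sqrt{y_j}.$$

Multiplying these bounds and squaring, we get $\frac{35}{32}\mathrm{Vol}(E')\le\mu(P)^4\le\gamma^{-3}\mu(P)$. ∎

### 2.4 John's theorem

The case $Y=0$ of Lemma 2.2 gives a version of John's theorem. We need it only for the arithmetic cost.

**Theorem 2.2** *If $E(X,c)$ is $\gamma$-optimal in a polytope $P$ and $\gamma\ge0.95$, then $P\subseteq E(6nX,c)$.*

**Proof.** Assume again that the ellipsoid is the unit ball, and let $d\in P$. Lemma 2.2 with $Y=0$ and $t=1/(4n)$ gives

$$\gamma^{-2}\ge\det M\ge\Big(1-\frac1{2n}\Big)^{n-1}\frac{\|d\|^2}{16n^2}\ge\frac{\|d\|^2}{32n^2},$$

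where the last step is Bernoulli's inequality. Thus $\|d\|\le\sqrt{32}\,n/\gamma\le6n$. ∎

## 3 Inscribed Ellipsoid Algorithm

The algorithm keeps a polytope $P$ that contains $x^*$. It evaluates the function at the center of a $\gamma$-optimal ellipsoid in $P$. If the residual is small, it returns that center. Otherwise the residual is the normal of the next cut. This is the algorithm of [3] with deflation replaced by a residual test, following [2].

**Algorithm IE:**

**Step 0** Set $\gamma=0.999$ and $P=[-2,2]^n$.

**Step 1** Compute a $\gamma$-optimal ellipsoid $E(X,x)$ in $P$.

**Step 2** Evaluate $g=x-\bar f(x)$. If $\|g\|\le\delta$, return $x$ and stop.

**Step 3** Replace $P$ by $P\cap\{z:g^T(z-x)\le0\}$ and go to Step 1.

By the first inequality in (2.1), a point returned in Step 2 is an $\varepsilon$-approximation.

## 4 Complexity analysis

### 4.1 Cost of the "pure" algorithm

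**Theorem 4.1** *For all $n\ge1$, $0<q<1$, $0<\varepsilon<1$ and $f\in F_n$, Algorithm IE returns an $\varepsilon$-approximation after at most $12nL+1$ function evaluations.*

**Proof.** The ball $B^n(x^*,\delta/2)$ lies in the initial cube. No cut removes any point $z$ of this ball, because $\|g\|>\delta$ in Step 3, and (2.1) gives

$$g^T(z-x)=g^T(z-x^*)-g^T(x-x^*)\le\frac{\delta\|g\|}2-\frac{\|g\|^2}2<0.$$

By Theorem 2.1, each cut multiplies $\mu(P)$ by at most $\frac{32}{35}(0.999)^{-3}<0.918<e^{-1/12}$. So, by (2.3), after $k$ cuts

$$(\delta/2)^n\le\mu(P)\le2^ne^{-k/12}.\tag{4.1}$$

Hence $k\le12nL$. Every evaluation produces either a cut or the answer. ∎

This completes the proof of (1.2), and therefore of (1.1).

### 4.2 Cost of the algorithm with "cycles"

For Step 1 we use the same subroutine as [3]. Suppose that a polytope in $R^n$ is given by $m$ inequalities, together with a ball inside it and a concentric ball containing it, with ratio of radii $W$. Khachiyan and Todd [6] compute a $\gamma$-optimal ellipsoid in it with

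$$\mathrm O\Big(m^{3.5}\ln\frac{mW}{\ln(1/\gamma)}\,\ln\frac{n\ln W}{\ln(1/\gamma)}\Big)\tag{4.2}$$

arithmetic operations.

To keep $m$ small we restart from a box, again as in [3]. Let $N=\lceil24n\ln(6n)\rceil$. Whenever Step 1 has produced $E(X,x)$ for a polytope with $2n+N$ constraints, we replace the polytope by

$$Q=\{x+Xu:u\in[-6n,6n]^n\},$$

which has $2n$ constraints. We also replace the ellipsoid by $E(6nX,x)$, which is maximal in $Q$ by (2.3). Then we continue with Step 2.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, the algorithm with cycles returns an $\varepsilon$-approximation after at most $24nL+1$ evaluations. With the subroutine of [6], it uses $\mathrm O(n^{4.5}(\ln 2n)^{5.5}L)$ further arithmetic operations.*

**Proof.** By Theorem 2.2 we have $P\subseteq Q$, so restarts also preserve the ball $B^n(x^*,\delta/2)$. Moreover,

$$\mu(Q)=(6n)^n|\det X|\le e^{N/24}\mu(P).$$

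After $k$ cuts there have been at most $k/N$ restarts. Thus (4.1) holds with $k/24$ in place of $k/12$, and $k\le24nL$.

The maximal ellipsoid of the initial cube is known, so the subroutine is called only after a cut. Use coordinates in which the previous ellipsoid is the unit ball. The new polytope contains half of that ball, and hence a known ball of radius $1/2$ centered at distance $1/2$ from the origin. By Theorem 2.2 it lies in $B^n(0,6n)$. We can therefore take $W=12n+1$ and $m\le2n+N$ in (4.2). One call then costs $\mathrm O(n^{3.5}(\ln2n)^{5.5})$ operations. This also covers the $\mathrm O(mn^2)$ operations for changing coordinates and forming $Q$. ∎

### 4.3 Cost of a closed-form alternative

A reader who wants only some constructive algorithm satisfying (1.1) can avoid the subroutine, and Sections 2.2–2.4 as well. Put $\beta=1/(2n)$, and start from $x=0$ and $A=\beta I$. As long as $g=x-\bar f(x)$ has $\|g\|>\delta$, replace $(x,A)$ by $(x_+,A_+)$, where

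$$a=\frac{g}{\sqrt{g^TA^{-1}g}},\qquad G=A+\beta aa^T,\qquad x_+=x-\beta G^{-1}a,\qquad A_+=\frac{G}{1+\beta^2}.\tag{4.3}$$

This is a variant of the ellipsoid method of Yudin and Nemirovski [11] and Shor [8]. Rodomanov and Nesterov [7] analyze related iterations by comparing a trace with a determinant, and we use that idea. Here the single inequality (4.4) replaces both the covering lemma and the surviving ball.

**Theorem 4.3** *Under the assumptions of Theorem 4.1, iteration (4.3) stops at an $\varepsilon$-approximation after at most $16n^2L+1$ evaluations. Each step takes $\mathrm O(n^2)$ further operations, square roots included.*

**Proof.** The matrix $A$ stays positive definite. Put $v=x-x^*$ and $r=\delta/2$. We claim that

$$v^TAv+r^2\,\mathrm{tr}\,A\le1\tag{4.4}$$

throughout. At the start the left side is at most $\beta(1+nr^2)\le1$. Suppose that (4.4) holds before an update, and let $s=a^Tv$. Then $r\|a\|\le s$ by (2.1). Since $a^TA^{-1}a=1$, we have $a^TG^{-1}a\le1$, and $s\le1$ by the Cauchy–Schwarz inequality. Hence $s^2+r^2\|a\|^2\le2s$, and $v_+=x_+-x^*$ satisfies

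$$v_+^TGv_++r^2\,\mathrm{tr}\,G=v^TAv+r^2\,\mathrm{tr}\,A+\beta(s^2+r^2\|a\|^2-2s)+\beta^2a^TG^{-1}a\le1+\beta^2.$$

Dividing by $1+\beta^2$ proves the claim.

Each update multiplies $\det A$ by

$$(1+\beta)(1+\beta^2)^{-n}\ge e^{\beta-\beta^2/2-n\beta^2}\ge e^{1/(8n)}.$$

After $k$ updates, therefore,

$$\beta e^{k/(8n^2)}\le(\det A)^{1/n}\le\frac{\mathrm{tr}\,A}{n}\le\frac1{nr^2}.$$

Thus $k\le8n^2\ln(8/\delta^2)\le16n^2L$, and the final point is an $\varepsilon$-approximation by (2.1). For the operation count, store $A^{-1}$ and use $G^{-1}=A^{-1}-\frac{\beta}{1+\beta}(A^{-1}a)(A^{-1}a)^T$. ∎

### 4.4 Conclusions

1. Theorems 4.1 and 4.2 recover the evaluation bound and the arithmetic bound of [3], each with a factor $n$ to spare. As already follows from [2], the bound (1.1) is not optimal, contrary to the conjecture in [3].

2. Both geometric theorems used in [3] follow, with other constants, from Lemma 2.2. The choice $t=1/4$ gives volume reduction. The choice $Y=0$, $t=1/(4n)$ gives John's theorem.

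3. The price of the short proof is the constant. Theorem 2.1 has $\frac{32}{35}\gamma^{-3}\approx0.914\gamma^{-3}$, against about $0.844\gamma^{-2}$ in [5, 10]. This roughly doubles the bound on the number of cuts.
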